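# Consumption Inertia and Keeping Up with the Joneses Can Generate Cycles without Aggregate Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all risk is private, households that compare their spending with others' and dislike cutting it can follow a balanced growth path. We ask whether they must approach it. We use the mean field model of Jeon (2026), with finitely many preference types and well posed individual problems. Under the weak interaction condition, every equilibrium whose log benchmark stays within a bounded distance of its trend converges exponentially to balanced growth. For identical preferences the condition is $\theta<\gamma/(\gamma+1)$, where $\theta$ is the relative concern and $\gamma$ is risk aversion. Suppose instead that $\theta>\gamma/(\gamma+1)$ and that the effective interest rate is negative. Then, for every sufficiently large cost $\beta$ of cutting the standard, suitable distributions of initial wealth support equilibria in which the benchmark cycles around its trend forever. The number of distinct periods is at least of order $\sqrt{\log\beta}$, and the largest amplitude tends to infinity with $\beta$. The threshold $\gamma/(\gamma+1)$ is therefore sharp whenever the interest rate plus the discount rate is at most half the squared Sharpe ratio.

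## 1 Introduction

In the theory of Duesenberry (1949), a household looks both at its neighbors and at its own past when it decides how much to spend. Jeon (2026) builds a mean field game on these two comparisons. Felicity depends on consumption relative to the population's geometric average, called the benchmark, and cuts in felicity are penalized as in Choi, Jeon, and Koo (2022). Each household keeps its relative standard until an index of its financial position reaches one end of a band.

With purely private risk, Jeon constructs an equilibrium in which the benchmark grows at a constant rate and the indices start from their invariant law. For other initial data and weak interaction, he obtains equilibria whose log benchmark stays within a bounded distance of the same trend. We ask what happens within that distance. Must an economy without aggregate shocks settle down, or can the desire to keep up with others sustain fluctuations indefinitely?

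One would expect it to settle down. Private shocks disperse households across their bands, and the frictionless model has no transition at all. Theorem 1 confirms this expectation under the weak interaction condition: every equilibrium with bounded deviations from trend converges exponentially to balanced growth.

Our main result is that this can fail as soon as the condition is strictly violated. Theorem 2 considers identical preferences with $\theta>\gamma/(\gamma+1)$ and a negative effective interest rate. For all sufficiently large costs of cutting the standard, it gives many periodic equilibria, each with its own distribution of initial wealth. Some have arbitrarily large amplitude as the cost grows. In markets with $r+\delta\le\kappa^2/2$, a condition introduced to make a map contract thus marks the boundary between convergence and the possibility of permanent cycles (Corollary 1). With logarithmic utility and $r<\kappa^2/2$, any degree of loss aversion suffices if households are patient enough.

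The cycles come from anticipation. When the effective rate is negative and the band is wide, a household is deterred from raising its standard mainly by the chance that bad returns will carry it across the whole band. Such a crossing takes a nearly deterministic time $T$. Today's spending then responds negatively to the benchmark expected $T$ years later, and strong relative concerns make an oscillating forecast fulfill itself.

### 1.1 Related Literature

The model, the solution of the individual problem, and the observation that the effective rate can be negative are taken from Jeon (2026). The revised version, Choi and Jeon (2026), retains the weak interaction condition and develops the case of common risk. Our comparison of two policies adapts the arguments behind Lemma E.1 and Theorem E.2 of the first version, whose numbering we use throughout.

Caballero and Engel (1991) study convergence of the cross section when adjustment bands are given. Alvarez, Lippi, and Souganidis (2023) add strategic interaction to a price setting model and analyze small perturbations of its steady state. Stationary mean field games of singular control are solved by Cao, Dianetti, and Ferrari (2023) and Ferrari et al. (2026). Oscillating or periodic equilibria occur in mean field games with regular controls (Cirant 2019, Dai Pra, Sartori, and Tolotti 2019, Höfer and Soner 2024), and optimal cycles occur in growth and addiction models (Benhabib and Nishimura 1979, Dockner and Feichtinger 1993). We know of no earlier construction of periodic equilibria in a mean field game of singular control with private Brownian risk.

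The proof borrows three general ideas. The first is the link between singular control and stopping games (Karatzas and Wang 2001). The second is that periodic solutions reappear and multiply in equations with a long delay (Yanchuk and Perlikowski 2009). The third is the stability of the fixed point index under compact approximation (Amann 1976, Vainikko 1978). Our model has no delay among its primitives, and the main work is to derive one from the free boundaries.

Section 2 states the model and the results, Section 3 interprets them, and Section 4 discusses their scope. Appendix A proves the equilibrium results, and Appendices B to D prove the supporting statements.

## 2 Model and Equilibrium

### 2.1 Market, Preferences, and Equilibrium

A household trades a bank account with rate $r>0$ and a private technology with Sharpe ratio $\kappa>0$, driven by its own Brownian motion $W$. With $\varsigma=\kappa^2/2$, its state price density is $\xi_t=e^{-(r+\varsigma)t-\kappa W_t}$. The benchmark $Y$ is deterministic, and relative consumption is $h=cY^{-\theta}$ with $\theta\in[0,1)$. Felicity $u$ has constant relative risk aversion $\gamma>0$. Given wealth $X_0>0$ and an inherited standard $h_{0-}>0$, the household maximizes
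$$
\mathbb E\int_{[0,\infty)} e^{-\delta t}\big(u(h_t)\,dt-\beta\,du(h_t)^-\big)
\quad\text{subject to}\quad
\mathbb E\int_0^\infty\xi_tY_t^\theta h_t\,dt\le X_0 .
$$
Here $\delta,\beta>0$, and both expectations are conditional on the initial data. Plans are positive, adapted, right continuous, and of finite variation on compacts, and both $|u(h)|$ and the variation of $u(h)$ have finite discounted expectation. The coefficient of loss aversion is $L=1+\delta\beta$. Omitting a cost of increases loses no generality, because choices depend on the two costs only through $L$ (Jeon 2026, Section E.3).

The parameters $(\gamma,\delta,\beta,\theta,\kappa)$ take finitely many values, indexed by $i$, with probabilities $\pi_i$. Wealth and inherited standards have any distribution, and all these data are independent of $W$. Put
$$
\Theta_1=\sum_i\pi_i\theta_i,\quad \Theta_2=\sum_i\frac{\pi_i\theta_i}{\gamma_i},\quad q=\frac{\Theta_2}{1-\Theta_1},\quad
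g^*=\frac{\sum_i\pi_i(r+\varsigma_i-\delta_i)/\gamma_i}{1-\Theta_1+\Theta_2}.
$$
The *weak interaction condition* is $q<1$. For each type define the *effective rate* $\hat r=r-\theta g^*$ and the drift $\nu=\delta-\hat r-\varsigma$. Then
$$
(1-\Theta_1)g^*=-\sum_i\pi_i\nu_i/\gamma_i. \tag{1}
$$
Throughout we assume that every individual problem is well posed, in the sense that
$$
\hat K=\hat r+\frac{\delta-\hat r}{\gamma}+\frac{(\gamma-1)\varsigma}{\gamma^2}>0. \tag{2}
$$
For logarithmic utility $\hat K=\delta$, so (2) always holds.

**Definition 1.** A *bounded equilibrium* consists of a benchmark and optimal plans such that $\mathbb E|\log h_0|<\infty$, $\log Y_t=\mathbb E\log c_t$ for all $t\ge0$, and $y(t)=\log Y_t-g^*t$ is bounded and càdlàg. It is a *cycle* if $y$ is periodic and not constant.

The equilibria of Theorems 4 and 5 of Jeon (2026), specialized to this setting, are bounded.

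### 2.2 Individual Policies

Fix a type and put $\Xi_t=\nu t-\kappa W_t$ and $p=\theta y$, so that $e^{\delta t}\xi_tY_t^\theta=e^{\Xi_t+p(t)}$. We extend $W$ to negative times and let $\mathcal F_t$ be generated by the initial data and the increments of $W$ up to $t$, with the usual augmentation. Martingales in this filtration are continuous.

**Definition 2.** Let $p$ be a bounded Borel function. For a bounded adapted càdlàg process $x$ on $[s,\infty)$ put
$$
\eta=x-\Xi,\qquad z=e^{x+p},\qquad
\Phi_t=\mathbb E\Big[\int_t^\infty e^{-\delta(t'-t)}(z_{t'}-1)\,dt'\,\Big|\,\mathcal F_t\Big].
$$
We call $x$ a *response to $p$* if $\eta$ has finite variation on compacts, $0\le\Phi\le\beta$, and on $(s,\infty)$ the measures $d\eta^+$ and $d\eta^-$ are carried by $\{\Phi=0\}$ and $\{\Phi=\beta\}$, respectively. It *starts from $v$* if the same holds for the jump from $x_{s-}=v$.

We call $z$ the index, and we call increases and decreases of $\eta$ raises and cuts. If $x$ responds to $p$, then $x+\varepsilon$ responds to $p-\varepsilon$ for every constant $\varepsilon$. The next lemma collects what we use from Jeon (2026, Lemmas 1 and B.1, Theorems B.1 and B.4).

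**Lemma 1.**

(i) *There are unique $a<0<b$ and $\varphi\in C^2[a,b]$ with*
$$
\varsigma\varphi''+\nu\varphi'-\delta\varphi=1-e^x,\qquad \varphi(a)=\varphi'(a)=\varphi'(b)=0,\quad\varphi(b)=\beta .
$$
*The function $\varphi$ is strictly increasing. The process $\Xi$, reflected in $[a,b]$ and started at the projection of $v$ on this interval, is a response to $p=0$ starting from $v$, with $\Phi=\varphi(x)$.*

(ii) *For bounded Borel $p$ and $\lambda,h_{0-}>0$ there is an admissible plan $h$ such that $\log\lambda+\Xi+\gamma\log h$ is a response on $[0,\infty)$ starting from $\log\lambda+\gamma\log h_{0-}$. This plan has finite cost and is the unique optimum when wealth equals that cost. Every positive wealth arises from exactly one $\lambda$.*

We extend $\varphi$ by constants outside $[a,b]$ and write $d=b-a$.

**Lemma 2.** *Let $|p|,|p'|\le M$.*

(i) *Every response to $p$ takes values in $[a-M,b+M]$. Exactly one response $x^{s,v}$ starts from $v$ at time $s$.*

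(ii) *Let $S_t$ be the least integer $k\ge1$ with $\Xi_{t-k+1}-\Xi_{t-k}>d+2M$. If $x$ and $x'$ respond to $p$ and $p'$ on $[s,\infty)$, then on $\{t-S_t\ge s\}$*
$$
|x_t-x'_t|\le\sup_{[t-S_t,\infty)}|p-p'| .
$$

(iii) *Exactly one process $\bar x$ on $\mathbb R$ is a response to $p$ on every half line. It equals $x^{s,\bar x_s}$ on $[s,\infty)$, and its law is periodic if $p$ is.*

### 2.3 Weak Interaction: Convergence

**Theorem 1.** *Suppose $q<1$. For every bounded equilibrium there are $y_\infty\in\mathbb R$ and $C,k>0$ such that*
$$
|\log Y_t-g^*t-y_\infty|\le Ce^{-kt},\qquad t\ge0 .
$$
*For each type, the law of $\log z_t$ converges at the same rate, in the Wasserstein distance of order one, to the law with density proportional to $e^{\nu x/\varsigma}$ on $[a,b]$.*

### 2.4 Strong Interaction: Cycles

From now on all households have the same parameters, so $q=\theta/(\gamma(1-\theta))$ and $g^*=(r+\varsigma-\delta)/(\theta+\gamma(1-\theta))$. The inequality $q>1$ means $\theta>\gamma/(\gamma+1)$. In that case define
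$$
\bar\nu=\sqrt{\nu^2+4\varsigma\delta},\qquad m=\frac{\bar\nu-\nu}{2\varsigma},\qquad
T=\frac d{\bar\nu},\qquad \Sigma=\kappa\sqrt{\frac d{\bar\nu^{3}}},\qquad
J=\frac{T\sqrt{2\log q}}{2\pi\Sigma}.
$$
We write $\operatorname{osc}y=\sup y-\inf y$.

**Theorem 2.** *Fix $r,\kappa,\gamma>0$, $\theta\in(\gamma/(\gamma+1),1)$, and $\bar\delta>0$ such that $\hat r<0$ at $\delta=\bar\delta$. Let $\delta$ range over the values in $(0,\bar\delta]$ that satisfy (2).*

(i) *For every $\varepsilon\in(0,1/2)$ there is $\beta_0$, independent of $\delta$, with the following property. If $\beta\ge\beta_0$, then for every integer $j\in[\varepsilon J,(1-\varepsilon)J]$ there is a cycle whose least period $\tau_j$ and amplitude satisfy*
$$
\Big|\frac T{\tau_j}-j-\frac12\Big|<\varepsilon,\qquad
\operatorname{osc}y\ge(1-\varepsilon)\Big(1-\frac{j^2}{J^2}\Big)\frac{\log q}{\theta m}.
$$
*As $\beta\to\infty$, $d=m^{-1}\log\beta+O(1)$, so $J$ is of exact order $\sqrt{\log\beta}$.*

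(ii) *For every $R>0$ there is $\beta_1$, independent of $\delta$, such that a cycle with $\operatorname{osc}y\ge R$ exists whenever $\beta\ge\beta_1$.*

*In each of these cycles all households inherit the standard $1$, initial wealth has a distribution that depends on the cycle and has compact support in $(0,\infty)$, and the law of the index is periodic.*

**Corollary 1.** *Let households have the same parameters, with $r+\delta\le\kappa^2/2$ and (2).*

(i) *If $\theta<\gamma/(\gamma+1)$, every bounded equilibrium converges to balanced growth, for every $L>1$.*

(ii) *If $\theta>\gamma/(\gamma+1)$, cycles exist for all sufficiently large $L$.*

*For logarithmic utility with $r<\kappa^2/2$ and $\theta>1/2$, cycles also exist for every fixed $L>1$ and all sufficiently small $\delta$.*

### 2.5 Construction of the Cycles

The effective rate increases with $\delta$, so the hypothesis of Theorem 2 gives $\hat r<0$ for all $\delta\le\bar\delta$. Hence $\theta g^*>r$, and (1) and the definition of $\nu$ give $-\varsigma<\nu<0$. Define the aggregate response
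$$
F[p](t)=\mathbb E\,\bar x_t-a-\varsigma/|\nu| .
$$
It is càdlàg and does not change if $p$ is changed on a null set. Appendix A shows that every nonconstant periodic solution of $p=qF[p]$ yields a cycle.

**Lemma 3.** *Let $-\varsigma<\nu<0$ and $d>2M$. On $\{|p|\le M\}$ the map $F$ is continuous for local $L^2$ convergence, and the variation of $F[p]$ on any given bounded interval is bounded uniformly in $p$.*

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $G_wf(s)=\mathbb Ef(s+w\mathcal N)$ with $\mathcal N$ standard normal. The next result identifies $F$ when the band is wide.

**Proposition 1.** *In the setting of Theorem 2, take any sequence of economies with $\beta_n\to\infty$. Let $\omega_n>0$ satisfy $\omega_n\Sigma_n\to w>0$ and $\omega_nT_n\to\sigma$ modulo $2\pi$. Let $P_n$ be uniformly bounded Borel functions on $\mathbb T$, and put $p_n(t)=P_n(\omega_nt)/m_n$. Then the functions $s\mapsto m_nF[p_n](s/\omega_n)$ have a uniformly convergent subsequence. If $P_n\to P$ in $L^1(\mathbb T)$, they converge uniformly to $-\log(G_we^P)(\cdot+\sigma)$.*

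The equilibrium condition thus becomes, in the limit,
$$
P(s)=-q\log\,(G_we^P)(s+\sigma). \tag{3}
$$
Since $T/\Sigma\to\infty$, a vanishing relative change of the frequency can produce any phase $\sigma$. We therefore treat $\sigma$ as an unknown. This is why cycles exist for all large $\beta$ and not only for isolated values.

Let $n_w$ be the kernel of $G_w$ on $\mathbb T$, and let $M_0=q\log(\max n_w/\min n_w)$. Choose a smooth, bounded, strictly increasing function $\varrho$ with bounded first and second derivatives that equals the identity on $[-M_0-1,M_0+1]$. Put
$$
\mathcal T(P,\sigma)=-q\log\big(G_we^{\varrho(P)}\big)(\cdot+\sigma).
$$
Let $H_0$ be the orthogonal complement of $\sin$ in $L^2(\mathbb T)$. We identify $(P,\sigma)\in H_0\times\mathbb R$ with $P+(\sigma-\pi)\sin\in L^2(\mathbb T)$. Then $\mathcal G(P,\sigma)=P-\mathcal T(P,\sigma)$ is a compact perturbation of the identity.

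**Proposition 2.** *Let $q>1$ and $0<w<\sqrt{2\log q}$. Let $\mathcal S_w$ be the set of nonzero continuous solutions of (3) with $\sigma=\pi$ that are even and nonincreasing on $[0,\pi]$.*

(i) *Every $P\in\mathcal S_w$ satisfies $|P|\le M_0$, $\int_0^\pi P\cos>0$, and $\operatorname{osc}P\ge\log q-w^2/2$. Moreover $\inf_{\mathcal S_w}\operatorname{osc}P\to\infty$ as $w\to0$.*

(ii) *There is a bounded open set $\mathcal U\subset H_0\times\mathbb R$ on which $\mathcal G$ has Leray–Schauder degree one and such that all zeros of $\mathcal G$ in $\overline{\mathcal U}$ lie in $\mathcal U\cap(\mathcal S_w\times\{\pi\})$.*

## 3 Economic Implications

### 3.1 The Horizon of Anticipation

The number $m$ is the positive root of $\varsigma m^2+\nu m-\delta=0$, and $m<1$ exactly when $\hat r<0$. Expenditure at the top of the band is $e^d$ times as burdensome as at the bottom, while the discounted probability of getting there is of order $e^{-md}$. With a negative effective rate, the remote event therefore dominates the decision to raise the standard. Under the discounted law of such crossings, their duration is approximately normal with mean $T$ and standard deviation $\Sigma$.

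Proposition 1 makes the consequence precise. A benchmark that is one percent higher around date $t+T$ lowers relative consumption at $t$ by about $\theta/\gamma$ percent, and hence lowers the benchmark at $t$ by about $q$ percent. An oscillation is consistent with this response when $T$ is an odd multiple of its half period. Uncertainty about the crossing time damps the frequency $\omega$ by $e^{-\omega^2\Sigma^2/2}$, and $q$ outweighs this damping when $j<J$.

The cycles are thus sustained by forecasts. By Lemma 2, each household forgets its initial position at a geometric rate, so they are not a lasting echo of initial synchronization.

### 3.2 Size of the Relative Concern

The example with private risk in Jeon (2026) has $r=0.0086$, $\delta=0.015$, and $\kappa^2/2\approx0.06$, so it satisfies the market condition of Corollary 1. With its value $\gamma=3.5$, the threshold is $7/9$, and he reports that (2) holds up to $\theta\approx0.836$. Between these values cycles exist for large $L$. With logarithmic utility they exist for large $L$ at every $\theta\in(1/2,1)$. The empirical estimates he cites, $0.3$ to $0.44$, lie on the convergent side when $\gamma\ge1$.

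## 4 Discussion

Under weak interaction, private shocks bring every bounded equilibrium to balanced growth. Under strong interaction, a negative effective rate and a wide band link current spending to a distant benchmark and allow permanent cycles.

### 4.1 Scope of the Results

*Parameters.* Theorem 2 is asymptotic in $\beta=(L-1)/\delta$. It gives no numerical value for $\beta_0$, and we do not claim that cycles occur at calibrated values of $L$ and $\delta$. Its hypotheses can be met exactly when $\gamma>1/2$. Indeed, $\hat K=\delta-\nu s-\varsigma s^2$ with $s=1-1/\gamma$. This is negative for $s\le-1$, because $\nu<0$ and $\delta<\varsigma$. For $|s|<1$ it is positive when $\delta=\varsigma-r$ and $r$ is small.

*Initial data.* Like the stationary equilibrium, each cycle comes with compatible initial wealth. The theorem makes no statement about several equilibria from the same initial data, or about stability.

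### 4.2 Open Problems

We have not treated the critical case $q=1$. We also do not know whether cycles can occur when $\hat r\ge0$, or whether a population with identical initial wealth can converge to one.

## Appendix A. Proofs of the Main Equilibrium Results

**Proof of Theorem 1.** By Lemma 1(ii), each household follows a response $x$ to $\theta y$, and $\gamma\log(h_t/h_0)=x_t-x_0-\Xi_t$. Consistency and (1) give, for a constant $C_0$,
$$
(1-\Theta_1)y(t)=C_0+\sum_i\frac{\pi_i}{\gamma_i}\,\mathbb E[x_t\mid i].
$$
Let $x^{i}$ be the stationary reflected Brownian motion of type $i$. Its law is the one in the theorem, and we write $\mu_i$ for its mean. Define $y_\infty$ by $(1-\Theta_1+\Theta_2)y_\infty=C_0+\sum_i\pi_i\mu_i/\gamma_i$. Then
$$
(1-\Theta_1)(y(t)-y_\infty)=\sum_i\frac{\pi_i}{\gamma_i}\,\mathbb E[x_t-x^i_t+\theta_iy_\infty\mid i].
$$
Put $N(t)=\sup_{s\ge t}|y(s)-y_\infty|$. Since $x^i-\theta_iy_\infty$ responds to the constant $\theta_iy_\infty$, Lemma 2 gives
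$$
\mathbb E\big[|x_t-x^i_t+\theta_iy_\infty|\,\big|\,i\big]\le\theta_i\,\mathbb E[N(t-S);S\le t]+C\,\mathbb P(S>t). \tag{4}
$$
Here $C\ge N(0)$, and $S$ is a geometric variable that stochastically dominates the $S_t$ of every type.

Fix $q'\in(q,1)$ and extend $N$ to negative times by a sufficiently large constant $N_0$. Summing (4) gives $|y(t)-y_\infty|\le q'\mathbb EN(t-S)$ for $t\ge0$. The right side is nonincreasing in $t$, so it also bounds $N(t)$.

Choose $k>0$ with $q'\mathbb Ee^{kS}\le1$, and let $\Delta=\sup_t(N(t)-N_0e^{-kt})^+<\infty$. The last bound gives $\Delta\le q'\Delta$, so $N(t)\le N_0e^{-kt}$. Substituting this in (4) and using $\log z_t=x_t+\theta_iy(t)$ proves the second claim. ∎

**Proof of Theorem 2.** *Step 1: fixed points are equilibria.* Let $p$ be bounded, periodic, and nonconstant, with $p=qF[p]$. Put
$$
y=\frac{p-p(0)}\theta,\qquad h_{0-}=1,\qquad h_t=\exp\frac{\bar x_t-\bar x_0-\Xi_t}{\gamma}.
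$$
Treat $\bar x_0$, which is independent of $(W_t)_{t\ge0}$, as an initial datum. The process $\bar x+p(0)$ is the response to $\theta y$ starting from $\log\lambda=\bar x_0+p(0)$. By Lemmas 1(ii) and 2, $h$ is optimal when wealth equals its conditional cost. This cost lies between two positive constants, because $\bar x$ and $y$ are bounded.

By (1) and the definition of $q$,
$$
\mathbb E\log h_t=-\frac{\nu t}\gamma+\frac{p(t)-p(0)}{q\gamma}=(1-\theta)(g^*t+y(t)),
$$
which is the consistency condition. The index $e^{\bar x+p}$ has a periodic law.

*Step 2: existence of fixed points.* Take a sequence of economies with $\beta_n\to\infty$ and integers $j_n$ with
$$
\sqrt{2\log q}\;j_n/J_n\to w\in(0,\sqrt{2\log q}).
$$
Put $\omega_n(\sigma)=(\sigma+2\pi j_n)/T_n$. Then $\omega_n(\sigma)\Sigma_n\to w$, uniformly for bounded $\sigma$. For $(P,\sigma)\in\overline{\mathcal U}$ define, with $\omega=\omega_n(\sigma)$,
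$$
\mathcal T_n(P,\sigma)(s)=q\,m_nF\big[\varrho(P(\omega\,\cdot))/m_n\big](s/\omega).
$$
For large $n$ this map is continuous and compact into $L^2(\mathbb T)$, by Lemma 3 and Helly's theorem.

Suppose that along a subsequence $(P_n,\sigma_n)\in\overline{\mathcal U}$ and $\lambda_n\in[0,1]$ satisfy
$$
P_n=\lambda_n\mathcal T_n(P_n,\sigma_n)+(1-\lambda_n)\mathcal T(P_n,\sigma_n). \tag{5}
$$
Represent $P_n$ by the right side. The range of $\mathcal T$ is relatively compact in $C(\mathbb T)$, so the first part of Proposition 1 gives a further subsequence with $\sigma_n\to\sigma$ and $P_n\to P$ uniformly. The second part gives $P=\mathcal T(P,\sigma)$. By Proposition 2, $(P,\sigma)\in\mathcal U$, $P\in\mathcal S_w$, and $\sigma=\pi$.

In particular (5) has no solution on $\partial\mathcal U$ for large $n$. Homotopy invariance of the degree yields solutions with $\lambda_n=1$, and along a subsequence they converge as above.

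Since $|P|\le M_0$, the truncation is eventually inactive. Then $p_n=P_n(\omega_n\cdot)/m_n$, with $\omega_n=\omega_n(\sigma_n)$, solves $p_n=qF[p_n]$ everywhere. The first Fourier coefficient of $P_n$ is eventually nonzero, so the least period of $p_n$ is $\tau=2\pi/\omega_n$. Thus
$$
T_n/\tau-j_n=\sigma_n/(2\pi)\to1/2,\qquad \theta m_n\operatorname{osc}y\to\operatorname{osc}P .
$$

*Step 3: conclusion.* If (i) failed, there would be counterexamples with $\beta_n\to\infty$ and $j_n/J_n$ converging in $[\varepsilon,1-\varepsilon]$. Step 2 and the bound $\operatorname{osc}P\ge\log q-w^2/2$ exclude this. The formula for $d$ is proved in (9) below.

For (ii), choose $w$ with $\inf_{\mathcal S_w}\operatorname{osc}P>R$ and argue in the same way, using $\theta m<1$. ∎

**Proof of Corollary 1.** Part (i) is Theorem 1. If $q>1$ and $r+\delta\le\varsigma$, then
$$
\theta g^*=\frac q{1+q}(r+\varsigma-\delta)>\frac{r+\varsigma-\delta}2\ge r,
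$$
so $\hat r<0$. Apply Theorem 2 with $\bar\delta=\varsigma-r$ and $\beta=(L-1)/\delta$. ∎

## Appendix B. Individual Optimization

**Proof of Lemma 2.** Let $x,x'$ respond to $p,p'$ on $[s,\infty)$, where $p'\le p+\varepsilon$. We first show that almost surely, for all $t$,
$$
x_t-x'_t>\varepsilon\quad\Longrightarrow\quad x\text{ has no raise and }x'\text{ has no cut in }[s,t]. \tag{6}
$$
Initial jumps are included when starting values are given. Replacing $(x',p')$ by $(x'+\varepsilon,p'-\varepsilon)$, we may take $\varepsilon=0$. Put $D=x-x'=\eta-\eta'$.

Let $\tau$ be a bounded stopping time, and on $\{D_\tau>0\}$ let $\zeta=\inf\{t>\tau:D_t\le0\}>\tau$. If $\zeta<\infty$, then $d\eta^-+d\eta'^+$ charges every interval $(t,\zeta]$ with $\tau\le t<\zeta$. By continuity $\Phi_\zeta=\beta$ or $\Phi'_\zeta=0$, so $\Phi_\zeta\ge\Phi'_\zeta$. Since $z>z'$ on $[\tau,\zeta)$, optional stopping gives $\Phi_\tau>\Phi'_\tau$ on $\{D_\tau>0\}$.

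By the optional section theorem, $\Phi>\Phi'$ at all times in $\{D>0\}$. Hence $d\eta^+$ and $d\eta'^-$ do not charge this set.

Now let $D_t>0$, and suppose that $\{t'\in[s,t]:D_{t'}\le0\}$ is nonempty, with supremum $t_0$. The path $D$ is nonincreasing on $(t_0,t]$, so $D_{t_0}>0$ by right continuity. It then has no upward jump at $t_0$, so it is positive in a neighborhood of $t_0$ in $[s,t]$. This contradiction proves (6).

For responses starting from $v$ and $v'$, (6) gives $x-x'\le\max\{\varepsilon,v-v'\}$. This proves uniqueness, and existence is Lemma 1(ii) after a time shift. It also shows that $x^{s,v}$ is Lipschitz in $v$, so a bounded $\mathcal F_s$ measurable starting value can be substituted. Every response therefore equals $x^{s,x_s}$. Comparison with the reflected responses to the constants $\pm M$ completes (i).

For (ii), on $\{S_t=k\}$ the bounds in (i) force both responses to cut during $[t-k,t-k+1]$. Apply (6) on $[t-k,\infty)$ to the pair in both orders.

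By (ii) with $p'=p$, the processes $x^{-n,0}$ eventually coincide on each half line. Their limit is the process in (iii). It is unique by (ii), and uniqueness gives periodicity in law. ∎

Let $V^p(t,v)$ be the value of $\Phi_t$ for the response $x^{t,v}$. It is deterministic, and $V^{p+\varepsilon}(t,v)=V^p(t,v+\varepsilon)$.

**Lemma B.1.** *Let $-\varsigma<\nu<0$, $\chi=\nu^2/(4\varsigma)$, and $|p|,|p'|\le M$. Then*
$$
V^p(t,v)-V^{p'}(t,v)\le e^{b+M}\int_0^\infty e^{-\chi s}\big(e^{p(t+s)}-e^{p'(t+s)}\big)^+ds. \tag{7}
$$

*Proof.* Start both responses from $v$ at $t$. Let $\tilde x_s=v+\Xi_s-\Xi_t$, and let $\tau$ be the first time at which $\Phi=0$ or $\Phi'=\beta$. Then $\Phi_\tau\le\Phi'_\tau$, so we may assume $\tau>t$.

Before $\tau$ we have $x\le\tilde x\le x'\le b+M$, and in particular $v\le b+M$. Thus $z-z'\le e^{\tilde x}(e^p-e^{p'})^+$. With $\rho=|\nu|/(2\varsigma)<1$ we also have $e^{\tilde x_s-b-M}\le e^{\rho(\Xi_s-\Xi_t)}$ before $\tau$. The last variable has mean $e^{-\chi(s-t)}$, and optional stopping gives (7). ∎

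A shift of $v$ adds a constant to $p$, and a shift of $t$ translates $p$. So (7) shows that $V=V^p$ is continuous and nondecreasing in $v$, and that
$$
\varphi(v-M)\le V(t,v)\le\varphi(v+M). \tag{8}
$$
Every response satisfies $\Phi_t=V(t,x_t)$, for each fixed $t$ by uniqueness and then for all $t$ by right continuity. By (8), raises occur only when $x_t\le a+M$ and cuts only when $x_t\ge b-M$. Here $x_t$ is the position after the revision, so no jump enters or crosses $(a+M,b-M)$.

**Proof of Lemma 3.** Let $x,x'$ start from the same point at time $s$, and let $D=x-x'$. The support conditions give $(\Phi-\Phi')\,dD\le0$. Integration by parts in $e^{-\delta t}(\Phi_t-\Phi'_t)D_t$, where both factors are bounded, yields
$$
\mathbb E\int_s^\infty e^{-\delta t}(z_t-z'_t)D_t\,dt\le0 .
$$
By the mean value theorem, $z-z'$ equals $D+p-p'$ times a factor between two positive constants. The Cauchy–Schwarz inequality gives
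$$
\mathbb E\int_s^\infty e^{-\delta t}D_t^2\,dt\le C\int_s^\infty e^{-\delta t}|p-p'|^2dt .
$$
By Lemma 2, $\mathbb E|\bar x_t-x^{s,0}_t|\to0$ as $t-s\to\infty$, uniformly in $p$. Continuity follows.

For the variation, apply Itô's formula to $(\bar x-(a+b)/2)^2$. Each revision lowers this bounded function by at least $d-2M$ times its size. The expected variation of $\eta$ on a bounded interval is therefore bounded uniformly in $p$, and so is the variation of $\mathbb E\bar x$. ∎

## Appendix C. Proof of Proposition 1

We drop the index $n$ and fix $M$ with $|p_n|\le M$ for all $n$. Constants $C$ and terms $o(1)$ are uniform in time. Write $\mathcal L=\varsigma\partial_{vv}+\nu\partial_v-\delta$.

Let $m_-<0$ be the second root of $\varsigma m^2+\nu m-\delta$. This polynomial equals $|\hat r|$ at $1$. For $\delta\in(0,\bar\delta]$, the numbers $|\hat r|$, $|\nu|$, $\bar\nu$, $m$, and $1-m$ are bounded and bounded away from zero.

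*Step 1: the stationary band.* Put
$$
k(v)=\frac{e^{mv}-e^{m_-v}}{\bar\nu},\qquad\psi(v)=\int_0^{v^+}k(s)\,ds .
$$
Then $\psi\in C^1$ and $\mathcal L\psi=\mathbf 1_{\{v>0\}}$ for $v\ne0$. For $v\ge0$ we have $\psi(v)=e^{mv}/(\bar\nu m)+O(1+v)$. Variation of constants gives
$$
\varphi(a+v)=\psi(v)-e^{a+v}\int_0^vk(s)e^{-s}ds,\qquad0\le v\le d .
$$
Since $\beta\le\psi(d)$, we have $d\to\infty$. The condition $\varphi'(b)=0$ reads $e^b\int_0^dk'(s)e^{-s}ds=k(d)$. Both $\int_0^dk'e^{-s}ds$ and $\int_0^dke^{-s}ds$ equal $1/|\hat r|+o(1)$. Hence
$$
e^b\le Ce^{md},\qquad \beta=(1+o(1))\frac{1-m}{\bar\nu m}e^{md}, \tag{9}
$$
and for $0\le v\le d$
$$
\big|\bar\nu me^{-mv}\varphi(a+v)-1\big|\le C\big((1+v)e^{-mv}+e^{-(1-m)(d-v)}\big). \tag{10}
$$

*Step 2: the top of the band.* If $P_n$ converges in $L^1$, put
$$
\epsilon_n=\int_{\mathbb T}\int_0^\infty e^{-\chi t}|P_n(s+\omega t)-P_n(s)|\,dt\,ds .
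$$
This tends to zero because $\omega=O(d^{-1/2})$. Otherwise put $\epsilon_n=0$. Choose $\ell\to\infty$ so slowly that $e^\ell(d^{-1/2}+\epsilon_n)\to0$, and define $f$ on $\mathbb T$ by
$$
f(\omega t)=\bar\nu me^{-m(d-\ell)}V(t,b-\ell).
$$
By (8) and (10), $f$ lies between two positive constants.

At each fixed $t$, apply (7) in both directions with the constant function $p'\equiv p(t)$. Together with (9) and (10), this shows that if $P_n\to P$ in $L^1$, then
$$
\|f-e^{P}\|_{L^1}\le o(1)+Ce^{\ell}\epsilon_n\to0. \tag{11}
$$

*Step 3: crossing the band.* Start a response from $a+\ell$ at time $t$. It moves with $\Xi$ until it leaves $(a+M,b-\ell)$, after a duration $\tau$. Thus
$$
V(t,a+\ell)=\mathbb E\Big[e^{-\delta\tau}V(t+\tau,x_{t+\tau})+\int_0^\tau e^{-\delta s}(z_{t+s}-1)\,ds\Big].
$$
Let $\tau^+$ be the time that $\Xi$ needs to rise by $l=d-2\ell$. By Girsanov's theorem,
$$
\mathbb E[e^{-\delta\tau^+};\tau^+\in ds]=e^{-ml}\,\mathbb P(\Gamma\in ds),
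$$
where $\Gamma$ has the density $l(2\pi\kappa^2s^3)^{-1/2}\exp(-(l-\bar\nu s)^2/(2\kappa^2s))$.

We have $\mathbb E\tau\le\ell/|\nu|$. Since $\mathcal Le^v=|\hat r|e^v$, Dynkin's formula and (9) give
$$
\mathbb E\int_0^\tau e^{-\delta s}z_{t+s}\,ds\le C\big(e^{a+M}+e^{b-\ell}e^{-ml}\big)\le C\big(1+e^{(2m-1)\ell}\big).
$$
Exit at the bottom contributes at most $\varphi(a+2M)\le C$. In the contribution of the top we may replace $\tau$ by $\tau^+$. The paths that first visit $a+M$ add at most $e^{-m(d-\ell-M)}\cdot Ce^{m(d-\ell)}\le C$.

All these errors are $o(e^{m\ell})$, so
$$
\bar\nu me^{-m\ell}V(t,a+\ell)=\mathbb Ef(\omega t+\omega\Gamma)+o(1).
$$
Since $\ell=o(\sqrt d)$, the density of $(\Gamma-T)/\Sigma$ converges pointwise to the standard normal density. By Scheffé's lemma the convergence holds in total variation. The right side therefore equals $(G_wf)(\omega t+\sigma)+o(1)$. Define
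$$
A(t)=a-m^{-1}\log(G_wf)(\omega t+\sigma).
$$
We have shown that
$$
V(t,a+\ell)=(1+o(1))\,\psi(a+\ell-A(t)),\qquad|A-a|\le C,\qquad|A'|\le C\omega. \tag{12}
$$

*Step 4: the lower boundary.* Fix $\varepsilon>0$. We claim that for large $n$ every response satisfies
$$
x_t\ge A(t)-\varepsilon\ \text{ always},\qquad x_t\le A(t)+\varepsilon\ \text{ whenever }\Phi_t=0. \tag{13}
$$
Put $\psi_\pm(t,v)=e^{\mp m\varepsilon/2}\psi(v-A(t)\pm\varepsilon)$. By (12), $\psi_-\le V\le\psi_+$ at $v=a+\ell$ for large $n$.

For $v\le a+\ell$ we have $|\partial_t\psi_\pm|\le C\omega e^\ell\to0$, and $e^{v+p}\le Ce^{\ell-(1-m)d}\to0$ by (9). In this region, for large $n$,
$$
(\partial_t+\mathcal L)\psi_+\le1-e^{v+p},\qquad
(\partial_t+\mathcal L)\psi_-\ge1-e^{v+p}\ \text{ where }v>A(t)+\varepsilon .
$$
Itô's formula applies to $\psi_\pm$ because $\psi'$ is locally Lipschitz.

Start from $v<a+\ell$, and stop when $\Phi=0$ or $x=a+\ell$. No revision occurs earlier, and at the stopping time $\Phi$ is at most $\psi_+$ evaluated on the unrevised path. Optional stopping gives $V(t,v)\le\psi_+(t,v)$, so $V(t,v)=0$ for $v\le A(t)-\varepsilon$.

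If a response were ever below $A-\varepsilon$, it would stay there for an interval of time by right continuity. On that interval the continuous semimartingale $\Phi$ would vanish, although its drift $\delta\Phi+1-z$ is positive. This proves the first part of (13).

Next start from $v\in(A(t)+\varepsilon,a+\ell)$, and stop when $x\le A+\varepsilon$ or $x=a+\ell$. There are no cuts, raises only increase $\psi_-$, and $\Phi\ge\psi_-$ at the stopping time. Hence $V(t,v)\ge\psi_-(t,v)>0$. Monotonicity in $v$ gives the second part.

*Step 5: aggregation.* The process $\bar x$ is bounded and $\Xi_t-\Xi_s\to-\infty$ as $s\to-\infty$. So there is a last time $s\le t$ with $\Phi_s=0$, and there is no raise in $(s,t]$. By (12) and (13),
$$
\bar x_t\le A(t)+\varepsilon+\sup_{s\le t}\big(\Xi_t-\Xi_s+C\omega(t-s)\big).
$$
The supremum is exponential with mean $\varsigma/(|\nu|-C\omega)$.

Fix $R>0$. Since $d\to\infty$, the same bound shows that $\bar x<b-M$ throughout $[t-R,t]$ with probability $1-o(1)$. On this event there are no cuts in the interval, and (13) gives
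$$
\bar x_t\ge A(t)-\varepsilon-C\omega R+\sup_{t-R\le s\le t}(\Xi_t-\Xi_s).
$$
Off the event we still have $\bar x_t\ge A(t)-\varepsilon$. Take expectations and let $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$. This gives $\mathbb E\bar x_t=A(t)+\varsigma/|\nu|+o(1)$, that is,
$$
mF[p](s/\omega)=-\log(G_wf)(s+\sigma)+o(1).
$$
The functions $\log G_wf$ are uniformly bounded and equicontinuous, which proves the first assertion. The second follows from (11). ∎

## Appendix D. Proof of Proposition 2

Write $G=G_w$ and $g=e^{-w^2/2}$, so that $qg>1$. The map $P\mapsto e^{\varrho(P)}$ is $C^1$ from $L^2$ to $L^1$. Hence $\mathcal T$ is $C^1$ from $L^2\times\mathbb R$ to $C^2(\mathbb T)$, with bounded derivative and relatively compact range.

A continuous solution of (3), with or without truncation, has oscillation at most $M_0$. It cannot be everywhere positive or everywhere negative, so $|P|\le M_0$. The two equations therefore have the same continuous solutions.

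*Step 1: monotone profiles.* Let $H_e$ be the even subspace of $L^2(\mathbb T)$. Let $\mathcal K\subset H_e$ be the closed convex set of functions that are nonincreasing on $(0,\pi)$, and put $\mathcal T_\pi=\mathcal T(\cdot,\pi)$.

Jacobi's product formula shows that $n_w(s)$ is proportional to $\prod_{k\ge1}(1+2g^{2k-1}\cos s+g^{4k-2})$, so $n_w'<0$ on $(0,\pi)$. On odd functions $G$ acts through
$$
n^\circ(s,t)=n_w(s-t)-n_w(s+t)>0,\qquad s,t\in(0,\pi),
$$
which is the heat kernel killed at $0$ and $\pi$. For bounded $f\in\mathcal K$ we have $(Gf)'(s)=\int n^\circ(s,t)\,df(t)$. If $f$ is not constant, this is negative on $(0,\pi)$, and $(Gf)''(0)<0<(Gf)''(\pi)$.

Since $\mathcal T_\pi P(s)=-q\log(Ge^{\varrho(P)})(\pi-s)$, it follows that $\mathcal T_\pi\mathcal K\subset\mathcal K$. Each $P\in\mathcal S_w$ has $P'<0$ on $(0,\pi)$ and $P''(0)<0<P''(\pi)$. These inequalities persist under small even $C^2$ perturbations, so $\mathcal T_\pi$ maps a neighborhood of $\mathcal S_w$ in $H_e$ into $\mathcal K$.

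For smooth $P\in\mathcal K$ with $|P|\le M_0$, differentiation gives $(\mathcal T_\pi P)'=\Lambda_PP'$ on $(0,\pi)$, where
$$
\Lambda_Pf(s)=q\int_0^\pi n^\circ(\pi-s,t)\,\frac{e^{P(t)}}{(Ge^P)(\pi-s)}\,f(t)\,dt .
$$
Put $c_1(P)=\int_0^\pi P\cos=\int_0^\pi(-P')\sin$. Since $G\sin=g\sin$,
$$
c_1(\mathcal T_\pi P)\ge qg\,e^{-\operatorname{osc}P}c_1(P). \tag{14}
$$
For $P\in\mathcal S_w$ we have $c_1(P)>0$, and (14) gives $\operatorname{osc}P\ge\log(qg)$.

*Step 2: large amplitudes.* Suppose that $w_n\to0$ and that $P_n\in\mathcal S_{w_n}$ have bounded oscillation. They are then uniformly bounded. By Helly's theorem a subsequence converges pointwise to some $P$, and (3) gives $P=-qP(\cdot+\pi)$ almost everywhere. Thus $P=q^2P=0$ almost everywhere. By monotonicity, $P_n\to0$ uniformly on compact subsets of $(0,\pi)$.

Let $I=[\pi/4,3\pi/4]$, and let $\phi(s)=-\cos2s$ be its principal Dirichlet eigenfunction. Domain monotonicity of the killed heat kernel gives $\int_In^\circ(\pi-s,t)\phi(s)\,ds\ge e^{-2w_n^2}\phi(t)$ for $t\in I$. The fraction in $\Lambda_{P_n}$ tends to one uniformly on $I\times I$. Therefore
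$$
\int_I(-P_n')\phi\ge q(1-o(1))\int_I(-P_n')\phi .
$$
This is impossible, because the integral is positive and $q>1$. Part (i) is proved.

*Step 3: the index among even functions.* We use the fixed point index of compact maps on closed convex sets, with its normalization, additivity, homotopy, and permanence properties (Amann 1976, Section 11). Since $\mathcal T_\pi$ has bounded range, its index on a large ball of $\mathcal K$ is one.

Suppose $P=\mathcal T_\pi P+\lambda\cos$ with $\lambda\ge0$ and $P\in\mathcal K$ of small $L^2$ norm. Then $\mathcal T_\pi P$ is uniformly small, so $\lambda$ is small and $P$ is smooth and uniformly small. Inequality (14) forces $\lambda=c_1(P)=0$. Thus $P$ is constant, and hence zero. Deforming to $\lambda>0$ shows that the index on a small ball of $\mathcal K$ is zero.

The remaining fixed points in $\mathcal K$ form $\mathcal S_w$, which is therefore compact and has index one. Let $U$ be a small bounded neighborhood of $\mathcal S_w$ in $H_e$ with $\mathcal T_\pi\overline U\subset\mathcal K$ and $0\notin\overline U$. By permanence, $\mathrm{Id}-\mathcal T_\pi$ has degree one on $U$.

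*Step 4: odd directions and the phase.* Write a point of $L^2(\mathbb T)$ as $(P,\zeta)$, where $P$ is even and $\zeta=f+\alpha\sin$, with $f$ odd and orthogonal to $\sin$, and $\alpha=\sigma-\pi$. Let $\mathcal G_e$ and $\mathcal G_o$ be the even and odd parts of $\mathcal G$. Then $\mathcal G_o(P,0)=0$. Put $B(P)=D_\zeta\mathcal G_o(P,0)$.

For $P\in\mathcal S_w$ and $\lambda\in[0,1]$ we have, on $(0,\pi)$,
$$
\big(\lambda B(P)+(1-\lambda)\mathrm{Id}\big)\zeta=f-\lambda\Lambda_Pf+\alpha\big(-\lambda P'+(1-\lambda)\sin\big). \tag{15}
$$
We show that this operator is injective. By Jentzsch's theorem (Schaefer 1974, Chapter V), a compact integral operator on $L^2(0,\pi)$ with positive kernel has its spectral radius as a simple eigenvalue, with positive eigenfunctions for the operator and its adjoint. Since $\Lambda_P$ fixes $-P'>0$, its spectral radius is one.

Suppose that (15) vanishes. If $\lambda<1$, the Neumann series shows that $f$ is $-\alpha$ times a positive function, and orthogonality to $\sin$ gives $\alpha=0$ and $f=0$. If $\lambda=1$, pairing with the adjoint eigenfunction gives $\alpha=0$. Then $f$ is a multiple of $P'$, and orthogonality again gives $f=0$.

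By the Fredholm alternative, $B(P)$ is invertible on the compact set $\mathcal S_w$. Shrink $U$ and choose a small ball $U'$ about $\zeta=0$ so that $\int_0^1D_\zeta\mathcal G_o(P,t\lambda\zeta)\,dt$ is invertible on the closure of $\mathcal U=U\times U'$ for all $\lambda\in[0,1]$. The homotopy
$$
(P,\zeta)\mapsto\Big(\mathcal G_e(P,\lambda\zeta),\ \int_0^1D_\zeta\mathcal G_o(P,t\lambda\zeta)\,\zeta\,dt\Big)
$$
joins $\mathcal G$ to the map $(P-\mathcal T_\pi P,\,B(P)\zeta)$. Its zeros are exactly the points with $\zeta=0$ and $P\in\mathcal S_w$. By injectivity of (15), the same holds for the linear homotopy from this map to $(P-\mathcal T_\pi P,\,\zeta)$.

Both homotopies are compact perturbations of the identity. The last map has degree one on $\mathcal U$ by Step 3, which proves (ii). ∎
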